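# A Pathwise Majorant Proof of the Convergence of Stochastic Accelerated Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAGE algorithm of Hu, Kwok and Pan minimizes a stochastic composite objective at the rate $\mathcal O(L/N^2+\sigma/\sqrt N)$, and faster under strong convexity. We give a short, self-contained proof. Once the square in the gradient noise is completed, each step exactly minimizes a function that lies above the objective on every sample path. Evaluating this function at one point gives the main theorem, with smaller constants and with bounded variance in place of bounded noise. The same inequality gives the published strongly convex bound when the smooth term is strongly convex. When only the whole objective is strongly convex, the original argument fails, and we recover its bound up to an absolute constant.

## 1 Introduction

Many learning problems ask for a minimizer of an expected loss plus a regularizer,

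$$\min_x\ \{\phi(x)\equiv f(x)+\psi(x)\},\qquad f(x)=\mathbb E[F(x,\xi)].\tag{1}$$

Here $f$ is smooth but accessible only through samples, and $\psi$ may be non-smooth. With exact gradients, acceleration [1, 2] solves (1) at the rate $\mathcal O(L/N^2)$. Lan [3] extended acceleration to stochastic gradients. Hu, Kwok and Pan [4] then proposed SAGE, which needs neither the noise level $\sigma$ nor the horizon $N$ as input. Their main theorem [4, Theorem 1] bounds its expected error by

$$\frac{3D^2L}{N^2}+\Big(3D^2b+\frac{5\sigma^2}{3b}\Big)\frac1{\sqrt N},\tag{2}$$

where $b$ is a stepsize parameter and $D$ bounds the distance from an auxiliary sequence to the solution. A companion result for $\mu$-strongly convex objectives [4, Theorem 2] states the bound

$$\frac{2(L+\mu)D^2}{N^2}+\frac{6\sigma^2}{N\mu}.\tag{3}$$

For exact gradients, very short proofs of acceleration are known. They compare the new iterate with a convex combination of the old iterate and the solution [5, 6, 7]. Equivalently, they view each iteration as an ordinary step on a contracted objective ([8], [9, §4.5]).

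Noise adds a difficulty, because the new iterate is correlated with the gradient error. In [3, 4], this correlation is carried through the calculation and absorbed at the end by a spare quadratic term. Kulunchakov and Mairal treat related algorithms by estimate sequences [10] and by surrogate functions [11]. The latter work is the closest to ours. It bounds the correlation by introducing a second, noiseless proximal step.

In this paper, we put the noise inside the function being minimized, as a square. The correlation term then never appears, and the stochastic proof takes the same steps as the short deterministic one. Section 3 proves (2) in full, and proves (3) for strongly convex $f$, which is the case covered by the argument of [4]. Section 4 treats strong convexity of $\phi$ alone.

## 2 Setting and Background

We work in $\mathbb R^d$ with the Euclidean norm, and use two textbook facts [12].

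**(Strong convexity)** A function $g$ is $c$-strongly convex, for $c\ge0$, if $g-\frac c2\|\cdot\|^2$ is convex. Equivalently, for $\theta\in[0,1]$,

$$g((1-\theta)x+\theta v)\le(1-\theta)g(x)+\theta g(v)-\tfrac c2\theta(1-\theta)\|x-v\|^2.\tag{4}$$

**Lemma 1.** *If $f$ is $\nu$-strongly convex and $\nabla f$ is $L$-Lipschitz, then*

$$\tfrac\nu2\|v-x\|^2\le f(v)-f(x)-\langle\nabla f(x),v-x\rangle\le\tfrac L2\|v-x\|^2.$$

*Proof.* The left inequality is the tangent inequality for $f-\frac\nu2\|\cdot\|^2$. For the right one, integrate $\nabla f-\nabla f(x)$ along the segment from $x$ to $v$. $\square$

**Lemma 2.** *If $x$ minimizes a $c$-strongly convex function $g$, then $g(x)+\frac c2\|x-v\|^2\le g(v)$ for all $v$.*

*Proof.* The left side of (4) is at least $g(x)$. Rearrange, divide by $\theta$ and let $\theta\to0$. $\square$

In (1), $f$ is convex with $L$-Lipschitz gradient, $\psi$ is proper, closed and convex, and $x^*$ is a minimizer. We take $\phi$ to be $\mu$-strongly convex and $f$ to be $\nu$-strongly convex, with $0\le\nu\le\mu$. The general convex case is $\mu=\nu=0$.

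**(Stochastic gradient)** At the point $x_t$, the algorithm receives $G(x_t,\xi_t)=\nabla f(x_t)+\Delta_t$, where

$$\mathbb E[\Delta_t\mid\xi_0,\dots,\xi_{t-1}]=0,\qquad\mathbb E\|\Delta_t\|^2\le\sigma^2.$$

This includes the setting of [4], where $\|\Delta_t\|\le\sigma$.

## 3 Majorant Analysis for Stochastic Learning

Algorithm 1 recalls the method.

---
**Algorithm 1** SAGE [4].

Input: deterministic sequences $L_t>L$ and $\alpha_t\in(0,1]$, with $\alpha_0=1$.

Start from $y_{-1}=z_{-1}=0$. For $t=0,\dots,N$, compute

$$\begin{aligned}
x_t&=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1},\\
y_t&=\arg\min_v\big\{\langle G(x_t,\xi_t),v-x_t\rangle+\tfrac{L_t}2\|v-x_t\|^2+\psi(v)\big\},\\
z_t&=z_{t-1}-(L_t\alpha_t+\mu)^{-1}\big[L_t(x_t-y_t)+\mu(z_{t-1}-x_t)\big].
\end{aligned}$$

Return $y_N$.

---

### 3.1 Convergence Analysis

Write

$$a_t=\frac1{\alpha_t},\qquad e_t=\mathbb E\phi(y_t)-\phi(x^*),\qquad r_t=\mathbb E\|z_t-x^*\|^2,\qquad n_t=\frac{a_t^2\sigma^2}{L_t-L}.$$

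All our bounds follow from one inequality. Since $a_0=1$, its term in $e_{t-1}$ is absent when $t=0$.

**Proposition 1.** *For $t\ge0$,*

$$2a_t^2e_t+(L_t+\mu a_t)r_t\le2a_t(a_t-1)e_{t-1}+(L_t+\mu-\nu)r_{t-1}+n_t.\tag{5}$$

*Proof.* By induction, we may assume that the right side is finite. Put $\kappa=L_t-L$ and

$$M(v)=f(x_t)+\langle\nabla f(x_t),v-x_t\rangle+\frac L2\|v-x_t\|^2+\psi(v)+\frac1{2\kappa}\|\kappa(v-x_t)+\Delta_t\|^2.$$

Expanding the last square shows that $M$ is the objective defining $y_t$, up to a term independent of $v$. So $M$ is $L_t$-strongly convex with minimizer $y_t$. Moreover, $M\ge\phi$ by Lemma 1. Hence, by Lemma 2, for every $u$,

$$\phi(y_t)+\frac{L_t}2\|y_t-u\|^2\le M(u).\tag{6}$$

Take $u=(1-\alpha_t)y_{t-1}+\alpha_tx^*$. Then $x_t-u=\alpha_t(z_{t-1}-x^*)$ is determined before $\xi_t$ is drawn, so the cross term in the last square of $M(u)$ has mean zero. By the left inequality in Lemma 1,

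$$\mathbb EM(u)\le\mathbb E\phi(u)+\frac{L_t-\nu}2\alpha_t^2r_{t-1}+\frac{\sigma^2}{2\kappa}.\tag{7}$$

Combine (6) and (7), bound $\phi(u)$ by (4), and multiply by $2a_t^2$:

$$\begin{aligned}
&2a_t^2e_t+L_t\mathbb E\|a_t(y_t-u)\|^2+\mu(a_t-1)\mathbb E\|y_{t-1}-x^*\|^2\\
&\qquad\le2a_t(a_t-1)e_{t-1}+(L_t-\nu)r_{t-1}+n_t.
\end{aligned}\tag{8}$$

Finally, substituting the definition of $x_t$ into the update of $z_t$ gives

$$(L_t+\mu a_t)(z_t-x^*)=L_t\,a_t(y_t-u)+\mu(a_t-1)(y_{t-1}-x^*)+\mu(z_{t-1}-x^*).\tag{9}$$

If $\mu=0$, this says $a_t(y_t-u)=z_t-x^*$, and (8) is already (5). In general, the weights $L_t$, $\mu(a_t-1)$ and $\mu$ in (9) are nonnegative and sum to $L_t+\mu a_t$. Add $\mu r_{t-1}$ to both sides of (8) and use the convexity of $\|\cdot\|^2$. $\square$

The main theorem follows by summation.

**Theorem 1.** *Let $\mu=0$, or more generally $\nu=\mu$. For a constant $b>0$ and all $t\ge0$, set*

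$$L_t=b(t+1)^{3/2}+L,\qquad\alpha_t=\frac2{t+2}.$$

*Suppose that $r_t\le D^2$ for $-1\le t<N$.*¹ *Then*

$$\mathbb E\phi(y_N)-\phi(x^*)\le\frac{2D^2L}{(N+2)^2}+\Big(2D^2b+\frac{4\sigma^2}{3b}\Big)\frac1{\sqrt{N+2}}.$$

*In particular, the bound (2) holds.*

*Proof.* Let $P_t=2a_t^2e_t-L_t(D^2-r_t)$, and subtract $L_tD^2$ from both sides of (5). At $t=0$, this gives $P_0\le n_0$. For $t\ge1$, it gives $P_t\le P_{t-1}+n_t$, because

$$a_t(a_t-1)=\frac{t(t+2)}4\le a_{t-1}^2,\qquad L_t\ge L_{t-1},\qquad r_{t-1}\le D^2.$$

Since $a_t\le t+1$, we have $n_t\le\sigma^2\sqrt{t+1}/b$. Therefore

$$\frac{(N+2)^2}2e_N\le L_ND^2+\sum_{t=0}^Nn_t\le LD^2+\Big(bD^2+\frac{2\sigma^2}{3b}\Big)(N+2)^{3/2}.\qquad\square$$

For $\mu>0$, the schedule of [4] is $\alpha_0=\lambda_0=1$, $L_0=L+\mu$ and, for $t\ge1$,

$$L_t=L+\frac\mu{\lambda_{t-1}},\qquad\alpha_t=\sqrt{\lambda_{t-1}+\frac{\lambda_{t-1}^2}4}-\frac{\lambda_{t-1}}2,\qquad\lambda_t=(1-\alpha_t)\lambda_{t-1}.\tag{10}$$

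With this choice (5) telescopes directly, and only the initial distance has to be bounded.

**Theorem 2.** *Let $f$ be $\mu$-strongly convex with $\mu>0$, and let $\|z_{-1}-x^*\|\le D$. With the schedule (10),*

$$\mathbb E\phi(y_N)-\phi(x^*)\le\frac{2(L+\mu)D^2}{(N+2)^2}+\frac{4\sigma^2}{(N+2)\mu}.$$

*In particular, the bound (3) holds.*

*Proof.* By (10), $\alpha_t^2=(1-\alpha_t)\lambda_{t-1}=\lambda_t$. So for $t\ge1$,

$$a_t(a_t-1)=a_{t-1}^2,\qquad L_t=L+\mu a_{t-1}^2,\qquad L_{t+1}=L_t+\mu a_t,\tag{11}$$

while $L_1=L_0$. The first identity gives $a_t\ge a_{t-1}+\frac12$, and hence $a_t\ge(t+2)/2$. Also, $n_0=\sigma^2/\mu$, and $n_t=\frac{a_t}{a_t-1}\frac{\sigma^2}\mu\le(1+\frac2t)\frac{\sigma^2}\mu$ for $t\ge1$. Thus

$$\sum_{t=0}^Nn_t\le\frac{2(N+1)\sigma^2}\mu.\tag{12}$$

Let $\Phi_t$ be the left side of (5). With $\nu=\mu$, that inequality gives $\Phi_0\le(L+\mu)D^2+n_0$ and $\Phi_t\le\Phi_{t-1}+n_t$. Sum these, and use (12) and $\Phi_N\ge(N+2)^2e_N/2$. $\square$

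### 3.2 Remarks

The proof in [4] first bounds $\phi$ from below in terms of the gradient mapping, and applies that bound at two points. It then characterizes $z_t$ by a second minimization problem. The resulting cross terms are removed by Young's inequality, the Cauchy–Schwarz inequality and the maximization of a scalar quadratic. Proposition 1 uses one function and one comparison point, and estimates no inner product.

The framework of [11] also evaluates a strongly convex surrogate at the point $u$. However, its stochastic surrogate need not lie above $\phi$. Relating its minimum to the objective therefore takes a separate argument, based on a noiseless iterate and the nonexpansiveness of the proximal map. The rate then comes from an extension of the Catalyst analysis, stated for a constant proximal parameter. Here the inequality $M\ge\phi$ replaces the separate argument, and both of SAGE's varying schedules are handled by summing (5).

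Several ingredients are borrowed. The point $u$ comes from the deterministic proofs [5, 6], and the use of (4) at $u$ from [7]. Paying for noise with the excess curvature $L_t-L$ goes back to [3, 4], and completing the square is the algebra behind their scalar estimate. Playing bounded distances against an increasing $L_t$ is standard in online learning [13]. Our contribution is to build the square into the model, so that it majorizes $\phi$ on every sample path, and to read the $z_t$ update as the average (9).

## 4 Extension to Strong Convexity of the Sum

The bound (3) is stated in [4] assuming only that $\phi$ is strongly convex. The proof given there does not cover this generality.

For example, take $d=1$, $f=0$, $\psi(v)=\frac12(v-1)^2$, $L=\mu=1$ and $\sigma=0$. Then $x^*=1$, $L_0=2$, $y_0=\frac13$ and $z_0=\frac29$. At $t=0$ and $x=x^*$, Lemma 3 of [4] asserts $0\ge\frac29$, and Proposition 1 of [4] asserts $\frac{61}{54}\le1$. The example refutes these two steps, though not (3) itself.

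Our Proposition 1 still applies, with $\nu=0$, and the extra term costs only a constant factor.

**Theorem 3.** *Let $\phi$ be $\mu$-strongly convex with $\mu>0$, and let $\|z_{-1}-x^*\|\le D$. With the schedule (10),*

$$\mathbb E\phi(y_N)-\phi(x^*)\le\frac{10(L+2\mu)D^2}{(N+2)^2}+\frac{20\sigma^2}{(N+2)\mu}.$$

*Proof.* Keep $\Phi_t$ as above and use (5) with $\nu=0$. Then $\Phi_0\le(L+2\mu)D^2+n_0$. Since $L_1+\mu=L_0+\mu a_0$, we also have $\Phi_1\le\Phi_0+n_1$. For $t\ge2$, (11) gives $\Phi_{t-1}\ge L_tr_{t-1}\ge\mu(t+1)^2r_{t-1}/4$, and so

$$\Phi_t\le\Phi_{t-1}+\mu r_{t-1}+n_t\le\Big(1+\frac4{(t+1)^2}\Big)\Phi_{t-1}+n_t.$$

The product of all these factors is at most

$$\exp\Big(\sum_{k\ge3}\frac4{k^2-1/4}\Big)=\exp(8/5)<5.$$

Hence $\Phi_N\le5\big[(L+2\mu)D^2+\sum_{t=0}^Nn_t\big]$. Conclude by (12) and $\Phi_N\ge(N+2)^2e_N/2$. $\square$

This bound is at most ten times (3). We have not determined whether the exact constants of (3) hold when $f$ is not $\mu$-strongly convex.

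## 5 Conclusion

Each step of SAGE exactly minimizes a random majorant of the objective. Evaluating this majorant at one point gives a single recursion, from which the main theorem of [4] follows with smaller constants and a weaker noise assumption. The same recursion gives the strongly convex rate, whether the curvature comes from the loss, the regularizer, or only their sum.

## Footnotes

¹ The bound on $r_t$ includes the starting point $z_{-1}$, which also enters the first step of the analysis in [4]. The initialization $L_0=L+\mu$ printed there belongs with the schedule (10). For $\mu=0$, it would violate the condition $L_t>L$ of [4, Proposition 1].
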